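# THE FRACTIONAL FACES OF SET PACKING POLYTOPES

Claude

*Autonomous unpublished manuscript*

The fractional part of a set packing polytope is the union of its faces that have no integral vertex. We show that each of its connected components contains a vertex satisfying Padberg's equation for critically imperfect matrices. Among vertices of full support, this equation characterizes the isolated ones. For the clique-matrix of a graph, the homotopy type of the fractional part is unchanged when the graph is complemented, which extends the Perfect Graph Theorem, and every finite simplicial complex occurs up to homotopy. With $n$ columns, the reduced homology vanishes in all nonnegative degrees above $n-\lceil 2\sqrt n\,\rceil$, and this bound is attained for every $n\ge 20$. As a consequence, every partitionable graph other than $C_5$, $C_7$ and $\overline C_7$ is normal.

## 1. Introduction

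Let $A$ be an $m\times n$ zero–one matrix without zero columns, $n\ge2$, and let $e$ denote a vector of ones. The set packing problem and its linear relaxation give rise to the polytopes

$$P=P(A)=\{x\in\mathbf R^n: Ax\le e,\ x\ge0\},\qquad P_I=\operatorname{conv}(P\cap\mathbf Z^n).$$

The matrix is *perfect* if $P=P_I$. Padberg [18] proved that a critically imperfect matrix has a square submatrix $A_1$ with

$$A_1B_1^{\rm T}=E-I, \tag{1.1}$$

where $E$ is the matrix of ones and the rows of $B_1$ are integral points of $P$. He noted that the vertex determined by $A_1$ has only integral neighbours [18, Remark 3.12], and later showed that there is no other fractional vertex [19].

We ask how the fractional vertices of an *arbitrary* zero–one matrix are attached to one another. Define the *fractional part* $F=F(A)$ to be the union of the faces of $P$ that have no integral vertex. Its graph is the subgraph of the graph of $P$ induced by the fractional vertices, and it is empty exactly when $A$ is perfect.

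Section 2 collects the known results that we use. In Section 3 we prove that (1.1) occurs in every component of $F$ (Corollary 3.6). Equation (1.1) does not characterize critical imperfection [2], but it does characterize isolation within the support (Theorem 3.5). The closest earlier work is that of Sebő [20] and of Gasparyan, Preissmann and Sebő [10], who treat minimal non-integral polyhedra by Lehman's method [16].

In Section 4 we describe the homotopy type of $F$ by means of the entropy splitting of Csiszár, Körner, Lovász, Marton and Simonyi [6]. For clique-matrices it is invariant under complementation of the graph (Corollary 4.2). Such invariance was known for numerical measures of imperfection [1, 11]. We also show that homology in any degree forces a matrix equation (Theorem 4.5). This gives the vanishing bound and the result on normal graphs. Two constructions end the paper: one attains the bound for $n\ge20$, and the other realizes every finite homotopy type.

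## 2. Partitionable and normal graphs

Graphs have *nodes* and polytopes have *vertices*. A *clique* is any set of pairwise adjacent nodes, and the *clique-matrix* of a graph has one row for each maximal clique. We identify sets with their incidence vectors. The integral points of $P$ are the stable sets of the *intersection graph* $G$ of $A$, in which two columns are adjacent if some row contains both.

**Theorem 2.1** [4, 5, 9, 17]. *The following are equivalent for a graph: it is perfect; its complement is perfect; its clique-matrix is perfect; it has no induced subgraph $C_{2k+1}$ or $\overline C_{2k+1}$ with $k\ge2$.*

A graph on $n=\alpha\omega+1$ nodes, $\alpha,\omega\ge2$, is *partitionable* if, after any one node is deleted, the rest can be partitioned both into $\alpha$ cliques of size $\omega$ and into $\omega$ stable sets of size $\alpha$.

**Theorem 2.2** [2]. *In such a graph the maximum cliques have size $\omega$, the maximum stable sets have size $\alpha$, and there are exactly $n$ of each. Their incidence matrices $A_1$ and $B_1$ have column sums $\omega$ and $\alpha$ and, suitably ordered, satisfy* (1.1).

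A graph is *normal* if its nodes can be covered by cliques and also by stable sets so that each of these cliques meets each of these stable sets. Normality is preserved by complementation. Odd cycles of length at least nine are normal, while $C_5$ and $C_7$ are not [7, 14]. De Simone and Körner [7] conjectured that graphs without an induced $C_5$, $C_7$ or $\overline C_7$ are normal. Wagler [21] proved this for powers of cycles, but it is false in general [12].

The anti-blocker of $P$ is $P^*=\{y\ge0: x^{\rm T}y\le1\text{ for all }x\in P\}$. A row $a$ of $A$ is *tight* at $x$ if $a^{\rm T}x=1$. We write $A_S$ for the submatrix with column set $S$, $e^j$ for a unit vector, and $x\circ y$ for the componentwise product. Let $\Delta=\{p\ge0:e^{\rm T}p=1\}$ and $\Delta^\circ=\{p\in\Delta:p>0\}$. The following facts are standard.

(F1) If $0\le x'\le x$ and $x\in P_I$, then $x'\in P_I$. Every integral point of $P$ is a vertex, and $F\cap P_I=\emptyset$.

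(F2) $P^*$ is the convex hull of the zero–one vectors dominated by a row of $A$ [9]. Hence, if $A$ and $B$ are the clique-matrices of complementary graphs, then $P^*(A)=P_I(B)$ and $P^*(B)=P_I(A)$.

(F3) $P(A_S)$ is the face of $P$ on which $x_j=0$ for $j\notin S$, and $F(A_S)=F(A)\cap P(A_S)$. Two fractional vertices lie in the same component of $F$ if and only if a path of fractional vertices joins them in the graph of $P$.

(F4) A point $x\in P$ lies outside $F$ if and only if some stable set contained in the support of $x$ meets every row tight at $x$. Indeed, these stable sets are the integral points of the smallest face containing $x$.

(F5) [6] Every $p\in\Delta^\circ$ has exactly one factorization $p=x\circ y$ with $x\in P$ and $y\in P^*$. The factor $x$, which we denote by $f(p)$, is the unique maximizer of $\sum_jp_j\log x_j$ over $P$. Indeed, the optimality condition at a point $x>0$ says precisely that $(p_j/x_j)_j\in P^*$.

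## 3. Fractional vertices

Put $X=P\setminus P_I$.

**Lemma 3.1.** *There is a deformation retraction of $X$ onto $F$ during which no point leaves any face of $P$ containing it.*

**Proof.** Call the functions $x_j$ and $1-a^{\rm T}x$, for $a$ a row of $A$, the *slacks*. Let $b$ be an integral vertex. Every slack equals $0$ or $1$ at $b$. For $x\in X$ put

$$g(x)=\max\{1-\sigma(x):\sigma\text{ a slack},\ \sigma(b)=1\},\qquad \rho_b(x)=b+\frac{x-b}{g(x)}.$$

We have $g(x)\le1$. Also $g(x)>0$, since otherwise the whole ray from $b$ through $x$ would lie in $P$. Thus $\rho_b$ is continuous, and $\rho_b(x)$ is the last point of $P$ on that ray. Some slack vanishes at $\rho_b(x)$ and not at $b$.

If some slack vanishes at $x$ and not at $b$, then $g(x)=1$ and $\rho_b(x)=x$. This applies to every $x\in F$. A slack vanishing at both $x$ and $b$ vanishes on the whole ray. So every slack vanishing at $x$ vanishes on the segment from $x$ to $\rho_b(x)$. No point $x'$ of this segment belongs to $P_I$, because $x$ lies between $b$ and $x'$.

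Move each point along its segment, and do this for all integral vertices $b$ in turn. At the final position there is, for each $b$, a vanishing slack that does not vanish at $b$. Hence the final position is in $F$. ∎

A *basis* at a vertex $z>0$ is a nonsingular $n\times n$ matrix made of rows tight at $z$. The counting argument in the next lemma is Lehman's [16]; see [10, 20] for its use in packing.

**Lemma 3.2.** *Let $z>0$ be a fractional vertex such that $z-z_je^j\in P_I$ for every $j$. Let $A_1=(a_{ij})$ be a basis at $z$, with row sums $r_i$ and column sums $c_j$. Then*

$$\text{every row and column of }A_1\text{ contains a zero, and }r_i=c_j\text{ whenever }a_{ij}=0. \tag{3.1}$$

**Proof.** No row consists of ones, since $P$ would then be an integral simplex. Suppose $a_{ij}=0$. Write $z-z_je^j$ as a convex combination, with positive coefficients, of affinely independent integral points $b^1,\dots,b^t$ of $P$. Each of them satisfies $x_j=0$, and satisfies $a^{\rm T}x=1$ for the $n-c_j$ rows $a$ of $A_1$ that vanish in column $j$. These $n-c_j+1$ equations are linearly independent, so $t\le c_j$.

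Each $b^l$ meets row $i$ exactly once, and together they cover row $i$ because $z>0$. Hence $r_i\le t\le c_j$. Summing over the zero entries gives

$$n=\sum_{a_{ij}=0}\frac1{n-r_i}\le\sum_{a_{ij}=0}\frac1{n-c_j}\le n,$$

where the second sum counts the columns containing a zero. Equality throughout gives (3.1). ∎

**Remark 3.3.** Two $n\times n$ zero–one matrices satisfying (3.1) cannot differ in exactly one row.

**Proof.** Suppose they agree outside the first row, and consider column $j$. If it has a zero in a row $i\ge2$, then its sum is $r_i$ in both matrices, so its first entries agree. Otherwise its first entry is zero in both. ∎

**Definition 3.4.** Let $z$ be a vertex of $P$ with support $S$, $|S|=k$. We call $z$ a *Padberg vertex* if there are integers $\omega\ge2$ and $\alpha\ge1$ with $k=\alpha\omega+1$, and $k\times k$ matrices $A_1$ and $B_1$, such that:

(i) $z_j=1/\omega$ for all $j\in S$;

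(ii) the rows of $A_1$ are rows of $A_S$, and all row and column sums of $A_1$ equal $\omega$;

(iii) the rows of $B_1$ are integral points of $P(A_S)$, and all row and column sums of $B_1$ equal $\alpha$;

(iv) $A_1B_1^{\rm T}=B_1^{\rm T}A_1=E-I$.

**Theorem 3.5.** *For a fractional vertex $z$ of $P$ with support $S$, the following are equivalent:*

(i) *Every vertex in the component of $z$ in $F(A_S)$ has support $S$.*

(ii) *All neighbours of $z$ on $P(A_S)$ are integral.*

(iii) *$z$ is a Padberg vertex.*

**Proof.** By (F3) we may assume that $A=A_S$. Clearly (ii) implies (i).

Assume (iii), and let $b^1,\dots,b^n$ be the rows of $B_1$. The matrix $A_1$ is nonsingular and $A_1(b^i-z)=-e^i$. So the vectors $b^i-z$ generate the simplicial cone $\{v:A_1v\le0\}$. This cone contains $P-z$, and each $b^i$ is a vertex of $P$. Hence the $b^i$ are all the neighbours of $z$, which proves (ii).

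Assume (i), and let $K$ be the component of $z$. We first show that every vertex $v\in K$ satisfies the hypothesis of Lemma 3.2. Suppose that $v'=v-v_je^j\notin P_I$. By (F1) the segment from $v$ to $v'$ lies in $X$. The retraction of Lemma 3.1 maps it to a path in $F$ from $v$ to a point with $x_j=0$. The smallest face containing that point lies in $K$, and its vertices have $x_j=0$. This contradicts (i). Consequently every basis at every vertex of $K$ satisfies (3.1).

Suppose $z$ had a fractional neighbour $v$. Then $v\in K$, so both ends of the edge are positive and $n-1$ linearly independent rows are tight along it. Extending these rows to a basis at $z$ and to a basis at $v$ contradicts Remark 3.3. So all neighbours of $z$ are integral.

Fix a basis $A_1$ at $z$. Every tight row equals a row of $A_1$, for otherwise one exchange would give a second basis contradicting Remark 3.3. Thus $z$ has exactly $n$ neighbours $b^1,\dots,b^n$, where all rows of $A_1$ except the $i$th are tight at $b^i$. As $b^i$ is integral, the matrix $B_1$ with these rows satisfies (1.1).

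We finish with the commutation argument of Bridges and Ryser [3]. Put $c^{\rm T}=e^{\rm T}A_1$. Since $z=A_1^{-1}e$,

$$B_1^{\rm T}A_1=A_1^{-1}(E-I)A_1=zc^{\rm T}-I.$$

This matrix is nonnegative and integral, and its trace is that of $E-I$, namely zero. So $z_jc_j=1$ for all $j$, and $c_j/c_i=z_ic_j$ is an integer for all $i,j$. Hence the $c_j$ have a common value $\omega$, and $z=e/\omega$ with $\omega\ge2$. It follows that $A_1e=\omega e$ and $B_1^{\rm T}A_1=E-I$. Multiplying $B_1^{\rm T}A_1$ and $B_1A_1^{\rm T}$ by $e$ shows that all column and row sums of $B_1$ equal $(n-1)/\omega$. This proves (iii). ∎

**Corollary 3.6.** *Every fractional vertex $z$ of $P$ is joined to a Padberg vertex by a path of fractional vertices whose supports lie in the support of $z$.*

**Proof.** Let $S$ be the support of $z$. In the component of $z$ in $F(A_S)$, choose a vertex of minimal support. It satisfies condition (i) of Theorem 3.5. ∎

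**Remark 3.7.** If $A$ is a clique-matrix, its Padberg vertices correspond exactly to the partitionable induced subgraphs of $G$. In particular, *a graph is partitionable if and only if the polytope of its clique-matrix has a positive fractional vertex with only integral neighbours.*

**Proof.** A partitionable subgraph gives a Padberg vertex by Theorem 2.2; the second equation in (iv) holds because $A_1$ commutes with $E$. Conversely, let $a^i$ and $b^i$ be the rows of the matrices in Definition 3.4. The equation $B_1^{\rm T}A_1=E-I$ says that, for each $j\in S$, the stable sets $b^i$ with $j\in a^i$ partition $S\setminus\{j\}$, and so do the cliques $a^i$ with $j\in b^i$. If $\alpha=1$, then $S$ is a clique and $z\notin P$. Hence $\alpha\ge2$. ∎

## 4. Fractional faces

Define

$$Z(A)=\Delta^\circ\cap\{x\circ y: x\in P_I,\ y\in P^*\},\qquad Y(A)=\Delta^\circ\setminus Z(A).$$

By (F5), $Y=\{p\in\Delta^\circ:f(p)\in X\}$. For a clique-matrix, $Z$ is the set of positive distributions at which graph entropy splits, that is, $H(G,p)+H(\overline G,p)=H(p)$. The two extreme cases are known: $Y$ is empty if and only if $G$ is perfect [6], and $Z$ is nonempty if and only if $G$ is normal [15].

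**Theorem 4.1.** *$F(A)$ is homotopy equivalent to $Y(A)$.*

**Proof.** By Lemma 3.1 it suffices to show that $f:Y\to X$ is a homotopy equivalence. For $q\in\Delta^\circ$ and $w\ge0$ with $Aw<e$, let $\xi=\xi(q,w)$ maximize

$$\prod_j\max\{x_j-w_j,0\}^{q_j}$$

over $P$. The maximum is positive, so $\xi>w$. The maximizer is unique because $\sum_jq_j\log(x_j-w_j)$ is strictly concave. Since the objective is jointly continuous in $(x,q,w)$ and $P$ is compact, $\xi$ is continuous. In particular $f=\xi(\cdot,0)$ is continuous.

Let $\varphi=\varphi(q,w)\in\Delta^\circ$ be proportional to the vector with components $q_j\xi_j/(\xi_j-w_j)$. At $\xi$, the gradients of $\sum_j\varphi_j\log x_j$ and $\sum_jq_j\log(x_j-w_j)$ are positive multiples of each other. Therefore

$$f(\varphi(q,w))=\xi(q,w)>w. \tag{4.1}$$

If $w=\tau f(p)$ with $0\le\tau<1$, the same comparison of gradients, made at $f(p)$, gives $\xi(p,w)=f(p)$. Hence

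$$\varphi(p,\tau f(p))=p. \tag{4.2}$$

Let $\nu(x)=\min\{t\ge0:x\in tP_I\}$. This function is continuous for $x\ge0$, and $X=\{x\in P:\nu(x)>1\}$. For $x\in X$ put

$$w(x)=\frac{2x}{1+\nu(x)},\qquad h(x)=\varphi(e/n,w(x)).$$

Here $w(x)$ is a multiple of $x$ by a factor less than one, so $Aw(x)<e$. Also $\nu(w(x))>1$, so $w(x)\notin P_I$. By (4.1) and (F1), $\varphi(q,w(x))\in Y$ for every $q\in\Delta^\circ$. In particular $h$ maps $X$ into $Y$.

Every point of the segment from $x$ to $f(h(x))$ belongs to $P$ and dominates $w(x)$, and so belongs to $X$. Thus $fh$ is homotopic to the identity of $X$. By (4.2),

$$(p,t)\mapsto\varphi\bigl((1-t)p+te/n,\ w(f(p))\bigr),\qquad 0\le t\le1,$$

is a homotopy in $Y$ from the identity to $hf$. ∎

**Corollary 4.2.** *If $A$ and $B$ are the clique-matrices of complementary graphs, then $F(A)$ and $F(B)$ are homotopy equivalent. In particular they have the same number of components.*

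**Proof.** By (F2), $Z(A)=Z(B)$. ∎

The case of empty fractional parts is the Perfect Graph Theorem. The two spaces need not be homeomorphic. For $C_5$ together with $k$ isolated nodes the fractional part is a $k$-cube, while for the complement it is a single point.

**Definition 4.3.** A *normal pair of type* $(r,s)$ for $A$ consists of an $r\times n$ matrix $A_1$ made of rows of $A$ and an $s\times n$ matrix $B_1$ made of integral points of $P$, both of full row rank and without zero columns, such that

$$A_1B_1^{\rm T}=E.$$

If a clique-matrix has a normal pair, then its graph is normal. Now put

$$N=\{(x,y)\in P_I\times P^*:x^{\rm T}y=1\},$$

and let $N_0$ consist of the points of $N$ at which $x\circ y$ has a zero component. Homology and cohomology have integer coefficients.

**Lemma 4.4.** (i) *$N$ and $N_0$ are unions of faces $\Phi\times\Psi$ of $P_I\times P^*$. Each face contained in $N$ but not in $N_0$ yields a normal pair of type $(\dim\Psi+1,\dim\Phi+1)$.*

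(ii) *$N/N_0$ embeds in the sphere $S^{n-1}$ with complement homeomorphic to $Y$.*

(iii) *If $A$ is imperfect, then $\widetilde H_d(F)\cong H^{n-2-d}(N,N_0)$ for every $d\ge0$.*

**Proof.** (i) Let $(x,y)\in N$, and let $\Phi$ and $\Psi$ be the smallest faces containing $x$ and $y$. The linear form $x'\mapsto x'^{\rm T}y$ attains its maximum over $P_I$ at $x$, so it equals $1$ on $\Phi$. For each $x'\in\Phi$, the form $y'\mapsto x'^{\rm T}y'$ then attains its maximum over $P^*$ at $y$, so it equals $1$ on $\Psi$. Thus $\Phi\times\Psi\subseteq N$. A coordinate vanishing at $(x,y)$ vanishes on this whole face, which proves the assertion about $N_0$.

Now let $\Phi\times\Psi\subseteq N$ contain a point with $x>0$ and $y>0$. By (F2), a vertex $v$ of $\Psi$ is dominated by a row $a$ of $A$. From $1=x^{\rm T}v\le x^{\rm T}a\le1$ we get $v=a$. Take as rows of $A_1$ and $B_1$ maximal affinely independent sets of vertices of $\Psi$ and $\Phi$. Each set lies in a hyperplane missing the origin, so it is linearly independent. Their spans contain $y$ and $x$, so neither matrix has a zero column. Finally $A_1B_1^{\rm T}=E$ because $\Phi\times\Psi\subseteq N$.

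(ii) The set $N_0$ contains $(e^1,e^1)$. The map $(x,y)\mapsto x\circ y$ sends $N_0$ into $\partial\Delta$, and by (F5) it sends $N\setminus N_0$ bijectively onto $Z$. It therefore induces a continuous injection of the compact space $N/N_0$ into $\Delta/\partial\Delta\cong S^{n-1}$. This is an embedding, and the complement of its image is $Y$.

(iii) By (i), $N/N_0$ is a finite cell complex. By Theorem 4.1 its image is a proper subset of the sphere. Alexander duality [13, Corollary 3.45] gives $\widetilde H_d(Y)\cong\widetilde H^{n-2-d}(N/N_0)$, and Theorem 4.1 completes the proof. ∎

Let $\gamma(G)$ be the chromatic number of $G$, and let $\theta(A)$ be the least number of rows of $A$ covering all columns. For a clique-matrix, $\theta(A)=\gamma(\overline G)$.

**Theorem 4.5.** (i) *If $A$ has no normal pair, then $F(A)$ is nonempty and contractible.*

(ii) *If $d\ge0$ and $\widetilde H_d(F(A))\ne0$, then $A$ has a normal pair of type $(r,s)$ with $r+s=n-d$. Consequently*

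$$d\le n-\gamma(G)-\theta(A)\le n-\lceil2\sqrt n\,\rceil. \tag{4.3}$$

**Proof.** If there is no normal pair, then $N=N_0$ by Lemma 4.4(i). Hence $Y=\Delta^\circ$, and (i) follows from Theorem 4.1.

If $\widetilde H_d(F)\ne0$, then by Lemma 4.4(iii) some face of dimension $n-2-d$ lies in $N$ and not in $N_0$. It yields a normal pair with $r+s=n-d$. Both matrices cover all columns, so $r\ge\theta(A)$ and $s\ge\gamma(G)$. A row and a stable set share at most one column, so $\gamma(G)\theta(A)\ge n$. This gives the last inequality. ∎

The next statement is purely combinatorial. It applies whether or not the graph contains an induced $C_5$, $C_7$ or $\overline C_7$.

**Corollary 4.6.** *Every partitionable graph other than $C_5$, $C_7$ and $\overline C_7$ is normal.*

**Proof.** By Remark 3.7, the fractional part of the clique-matrix has the isolated point $e/\omega$. If some proper induced subgraph is imperfect, there is also a fractional vertex of smaller support. Then $F$ is disconnected, and Theorem 4.5(i) gives a normal pair. Otherwise, by Theorem 2.1, the graph is an odd cycle or the complement of one. It has at least nine nodes, so it is normal by [14]. ∎

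We end with two constructions.

**Theorem 4.7.** *For every $n\ge20$ there is a graph on $n$ nodes whose clique-matrix has $\widetilde H_d(F)\ne0$ for $d=n-\lceil2\sqrt n\,\rceil$.*

**Proof.** Put $t=\lceil2\sqrt n\,\rceil$, $r=\lfloor t/2\rfloor$ and $s=\lceil t/2\rceil$. Then $(r-1)s\le(t-1)^2/4<n\le rs$, so $n=(r-1)s+l$ with $1\le l\le s$. We have $s\ge5$. Also $r\ge5$, except for $n=20$, where $r=4$ and $l=s$.

The nodes form *layers* $L_1,\dots,L_r$. The nodes of a layer are labelled by the parts of a partition of $\mathbf Z_s$ into cyclic intervals. For $L_1,\dots,L_{r-1}$ take singletons. For $L_r$ take $l$ intervals, none having exactly $s-1$ elements. (If $l=2$, use sizes $2$ and $s-2$; otherwise the condition is automatic.) In all cases the first four layers consist of singletons.

Make each layer a clique. Put arcs $1\to2$, $2\to3$, and $3\to i\to1$ for $4\le i\le r$. For each arc $i\to i'$, join $J\in L_i$ to $J'\in L_{i'}$ unless $J'$ meets $J\cup(J+1)$. There are no other edges. For $j\in\mathbf Z_s$, the nodes whose intervals contain $j$ form a stable set $T_j$, which meets every layer.

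*Every stable set meeting all layers is some $T_j$.* Let $j_1,\dots,j_4$ be its nodes in the first four layers. The four cyclically consecutive differences are each $0$ or $1$ and sum to $0$ modulo $s\ge5$. So the $j_i$ have a common value $j$. The node $J$ chosen in any further layer meets both $\{j,j+1\}$ and $\{j-1,j\}$. If $j\notin J$, then $J$ has $s-1$ elements, which was excluded.

*Every clique meeting all $T_j$ is a layer.* The intervals of such a clique partition $\mathbf Z_s$. The arcs form a bipartite graph, so the clique meets at most two layers. Suppose it meets two, $L_i$ and $L_{i'}$, with $i\to i'$. Then some $j$ is covered by one of its nodes in $L_i$ while $j+1$ is covered by one of its nodes in $L_{i'}$. These two nodes are not adjacent, a contradiction.

The two assertions show that $\Phi=\operatorname{conv}\{T_j\}$ is a face of $P_I$, that $\Psi=\operatorname{conv}\{L_i\}$ is a face of $P^*$, and that $\Phi\times\Psi$ is a maximal face of $N$. Each $T_j$ contains a node lying in no other $T_{j'}$, and the layers are disjoint. Hence $\Phi$ and $\Psi$ are simplices of dimensions $s-1$ and $r-1$, and $\Phi\times\Psi$ meets $N_0$ exactly in its boundary. This cell therefore generates a direct summand $\mathbf Z$ of $H^{t-2}(N,N_0)$.

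Since $t-2<n-1$, the space $N/N_0$ is not the whole sphere $S^{n-1}$. So $Y\neq\emptyset$ and the clique-matrix is imperfect. Lemma 4.4(iii) now gives $\widetilde H_{n-t}(F)\ne0$. ∎

**Theorem 4.8.** *Let $K$ be a nonempty finite simplicial complex with vertex set $U$ and set of maximal faces $W$. There is a graph on $|U|+|W|+3$ nodes whose clique-matrix has fractional part homotopy equivalent to $K$.*

**Proof.** Take as nodes the disjoint union of $U$, $W$ and $\{a,b,c\}$. Make $U\cup\{a\}$ and $W\cup\{b\}$ cliques, join $c$ to $a$ and $b$, and join $u\in U$ to $w\in W$ whenever $u\in w$. Every maximal clique other than $U\cup\{a\}$, $W\cup\{b\}$, $\{a,c\}$ and $\{b,c\}$ lies in $U\cup W$.

Let $x\in P$, and write $x(T)=\sum_{j\in T}x_j$. Let $U'$ and $W'$ be the parts of the support of $x$ in $U$ and $W$, and let $M$ be the subgraph induced by $U'\cup W'$.

Suppose first that $M$ is not complete. It is the complement of a bipartite graph, hence perfect. Let $\beta$ be the largest $x$-weight of a clique of $M$, so that $0<\beta<x(U'\cup W')$. By Theorem 2.1, the restriction of $x/\beta$ to $M$ is a convex combination of stable sets. Each stable set used meets every clique of weight $\beta$, and one of them has two nodes, $u\in U'$ and $w\in W'$.

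The pair $\{u,w\}$ meets $U\cup\{a\}$, $W\cup\{b\}$ and every tight clique in $U\cup W$. If $x_c>0$, add $c$ to the pair. If $x_c=0$, neither $\{a,c\}$ nor $\{b,c\}$ is tight, because $x_a\le1-x_u$ and $x_b\le1-x_w$. In both cases $x\notin F$ by (F4).

Suppose next that $M$ is complete. Then every clique in the support of $x$ lies in one of the five cliques

$$U'\cup W',\quad W'\cup\{b\},\quad\{b,c\},\quad\{c,a\},\quad\{a\}\cup U'.$$

The vector $\bar x=(x(U),x(W),x_b,x_c,x_a)$ lies in the polytope of $C_5$, whose only fractional vertex is $e/2$. If $\bar x\ne e/2$, then (F4) gives a stable set of $C_5$ in the support of $\bar x$ meeting all tight edges. Representing $U$ and $W$ by nodes of $U'$ and $W'$ shows that $x\notin F$. If $\bar x=e/2$, all five cliques are tight and each node of the support lies in exactly two of them. No stable set in the support can meet each of the five exactly once, so $x\in F$.

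Thus $F$ is homeomorphic to the set of pairs $(\lambda,\mu)$ of probability vectors on $U$ and $W$ such that $u\in w$ whenever $\lambda_u\mu_w>0$. We conclude with the nerve argument familiar from Dowker's theorem on relations [8]. The open sets $O_u=\{\lambda_u>0\}$ cover this space. For a nonempty $\sigma\subseteq U$, the intersection of the $O_u$ with $u\in\sigma$ is nonempty exactly when $\sigma\in K$. In that case it is contractible: first move $\lambda$ linearly to the uniform vector on $\sigma$, and then move $\mu$ linearly to a fixed maximal face containing $\sigma$. By the nerve theorem [13, Corollary 4G.3], $F$ is homotopy equivalent to $K$. ∎
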